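# Optimal Consumption with Intertemporal Substitution: General Memory and Incomplete Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Hindy–Huang–Kreps preferences, Bank and Riedel (2001) proved a Kuhn–Tucker theorem in complete markets and, for exponentially decaying memory, described optimal consumption by a minimal level of satisfaction. We lift both restrictions in their finite-horizon model. For a budget set given by any family of supermartingale deflators, a feasible plan of finite utility is optimal if and only if it satisfies the Kuhn–Tucker conditions for a Fatou limit of convex combinations of these deflators. Suppose also that marginal felicity vanishes at infinity, and that the memory weights are continuous, strictly positive and, up to an exponential factor, nondecreasing in the date of consumption. Then the supporting price determines a minimal level which depends on the investor's memory. From every initial state exactly one plan tracks this level, and it is the unique solution of the first-order conditions. Among positive Lipschitz weights, only those of product form always allow a level without memory.

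*Key words and phrases.* Hindy–Huang–Kreps preferences, incomplete markets, singular control, Volterra kernel, minimal level of satisfaction

# Introduction

A meal or a holiday keeps giving satisfaction after it has been paid for. Hindy, Huang, and Kreps (1992) model this by evaluating a cumulative consumption plan $C$ through

$$V(C)=\mathbb E\int_0^T u(t,Y(C)(t))\,dt,\qquad Y(C)(t)=\eta(t)+\int_{[0,t]}\vartheta(t,s)\,dC(s).$$

The weights $\vartheta$ describe the investor's memory.

Bank and Riedel (2001) prove existence of optimal plans for general weights and general markets. Their description of these plans is narrower. The Kuhn–Tucker theorem (their Theorem 3.2) requires a complete market. The structure theorem (their Theorem 3.13), by which the investor consumes just enough to keep satisfaction above a minimal level, also requires exponential weights. It therefore excludes a good with a short-lived and a long-lived effect, as well as hyperbolic forgetting.

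Later work on the structure of optimal plans has kept exponential weights. Bank and El Karoui (2004) give the general theory of the equation for the minimal level. Benth, Karlsen, and Reikvam (2001) treat Lévy markets by dynamic programming. Li and Riedel (2024) study recursive utility in complete markets. The most general result we know for incomplete markets is the duality theory of Bank and Kauppila (2017). It assumes exponential weights, Inada conditions and asymptotic elasticity below one, and its dual optimizer belongs to an abstract polar set. Ferrari, Li, and Riedel (2020) allow ambiguity and nonlinear prices and obtain sufficient first-order conditions. Their Remark 4.4 names the nonlinear price as the obstacle to necessity.

We first remove completeness. Theorem 2.1 gives necessary and sufficient conditions for the optimality of a plan with finite utility, for continuous weights and any family of pricing measures or supermartingale deflators. It needs no uniform integrability, Inada or elasticity condition. The multiplier is a limit of mixtures of the given deflators, and it dominates the utility gradient at all times.

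The idea of a least favorable completion of the market is due to He and Pearson (1991) and Karatzas, Lehoczky, Shreve, and Xu (1991). Supermartingale multipliers and Fatou limits come from Kramkov and Schachermayer (1999) and Föllmer and Kramkov (1997). Our passage from finitely many dates to a Fatou limit follows Žitković (2002), but we need no stability under pasting.

We then turn to general memory, assuming that marginal felicity vanishes at infinity. The weights are continuous and strictly positive, and it suffices that they be either nondecreasing or Lipschitz in the date of consumption. The state of the investor is now a curve: the satisfaction which past consumption secures at each future date. Such curves are a familiar device for Volterra equations; see Viens and Zhang (2019). For each supporting price we construct a minimal level as a function of this curve. Theorem 3.5 shows that exactly one plan tracks it from any initial state, and characterizes it by a complementarity form of the minimal level equation. Theorem 3.6, our main result, combines the two extensions.

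The principal difficulty is to show that *every* plan tracking the level is optimal. The barrier depends on the plan itself, so there is no running-maximum formula, and we have no Lipschitz estimate for the barrier. For finite-dimensional diffusions, optimal controls have been identified with reflections by Soner and Shreve (1989), Kruk (2000), and Dianetti and Ferrari (2023). Federico, Ferrari, Riedel, and Röckner (2024) study regularity for a diffusion model in a Hilbert space. Our argument, given in Lemma 3.9, uses neither a Markov property nor Itô's formula.

Two limitations should be noted. We keep the finite horizon and deterministic felicity of Bank and Riedel's general theorems, whereas Bank and Kauppila allow a random felicity and a stochastic clock. Also, our level is in general not given in closed form.

Section 1 sets up the problem and Section 2 proves the Kuhn–Tucker theorem. Section 3 develops the minimal level. Section 4 treats product weights, shows that memory is indispensable for other Lipschitz weights, and covers convex price functionals.

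# 1 Formulation of the Problem

Fix $T<\infty$ and a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial. Stopping times take values in $[0,T]$, we put $\inf\emptyset=T$, and $\mathbb E_\tau$ denotes conditional expectation given $\mathcal F_\tau$.

A *plan* is a real-valued, adapted, nondecreasing, right-continuous process $C\ge0$ on $[0,T)$, with $C(0-)=0$. Consumption at $T$ gives no utility, so we omit it and set $C(T)=C(T-)$. For $\xi\ge0$ we write $\langle\xi,C\rangle=\mathbb E\int_{[0,T)}\xi\,dC$, with $0\cdot\infty=0$.

Let $r$ be bounded and progressively measurable, and let $\gamma(t)=\exp(-\int_0^tr(s)\,ds)$. The market is described by a nonempty family $\mathcal Z$ of nonnegative RCLL supermartingales on $[0,T)$ with $Z(0)\le1$. The price of a plan and the budget set for wealth $w>0$ are

$$\Psi(C)=\sup_{Z\in\mathcal Z}\langle\gamma Z,C\rangle,\qquad \mathcal A(w)=\{C\mid\Psi(C)\le w\}.$$

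The investor's problem is

$$\max_{C\in\mathcal A(w)}V(C).\tag{1}$$

If $\mathcal Z$ consists of the density processes of a set of equivalent measures, this is the model of Bank and Riedel (2001). Their Theorem 2.3 then provides a solution whenever the feasible utilities are uniformly integrable.

The following assumption is in force throughout.

**Assumption 1** *The functions $\eta\ge0$ and $\vartheta\ge0$ are continuous, and $\vartheta$ does not vanish identically on $\{s\le t\}$. The felicity $u:[0,T]\times\mathbb R_+\to\mathbb R$ is continuous. In its second argument it is increasing, strictly concave, and differentiable on $(0,\infty)$.*

We normalize $u(t,0)=0$ and write $u'=\partial_yu>0$, allowing $u'(t,0)=\infty$. The gradient $\nabla V(C)$ is the optional projection of

$$s\mapsto\int_s^Tu'(t,Y(C)(t))\vartheta(t,s)\,dt.$$

Put $\Theta B(t)=\int_{[0,t]}\vartheta(t,s)\,dB(s)$. Fubini's theorem and optional projection give, for every plan $B$,

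$$\langle\nabla V(C),B\rangle=\mathbb E\int_0^Tu'(t,Y(C)(t))\,\Theta B(t)\,dt.\tag{2}$$

Replacing $u'$ by $u'\wedge n$ yields bounded continuous processes, whose optional projections are right-continuous and increase to $\nabla V(C)$. Hence, almost surely,

$$\nabla V(C)(t)\le\liminf_{s\downarrow t}\nabla V(C)(s)\qquad(t<T).\tag{3}$$

Finally, let $Z\ge0$ be an RCLL supermartingale, extended by $Z(T)=0$, and let $\tau_c(B)=\inf\{t\mid B(t)\ge c\}$. A change of variables gives

$$\langle Z,B\rangle=\int_0^\infty\mathbb EZ(\tau_c(B))\,dc.\tag{4}$$

Thus bounded plans have finite price. By (4) and optional sampling, postponing consumption does not raise its cost:

$$\mathbb E[Z(\tau)B(T)]\le\langle Z,B\rangle\quad\text{if }dB\text{ is carried by }[0,\tau].\tag{5}$$

We use the section and projection theorems as in Dellacherie and Meyer (1978, 1982). We also use the theorem of Komlós (1967): on a finite measure space, every $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere to a finite limit.

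# 2 First-Order Conditions without Completeness

Let $\mathbb D$ be the set of dyadic multiples of $T$ in $[0,T)$. Suppose that $Z^n\in\operatorname{conv}\mathcal Z$ and that $Z^n(q)\to\zeta(q)$ a.s. for each $q\in\mathbb D$. By Fatou's lemma $\zeta$ is a supermartingale on $\mathbb D$. Its right limits

$$Z(t)=\lim_{q\downarrow t,\ q>t}\zeta(q)$$

form a nonnegative RCLL supermartingale with $Z(0)\le1$. Let $\bar{\mathcal Z}\supset\mathcal Z$ be the set of all these *Fatou limits*.

**Theorem 2.1** *Let $C^*\in\mathcal A(w)$ and $V(C^*)<\infty$. Then $C^*$ solves (1) if and only if there are $M\in(0,\infty)$ and $Z\in\bar{\mathcal Z}$ such that*

*(i) $\langle\gamma Z,C^*\rangle=w$;*

*(ii) almost surely, $\nabla V(C^*)\le M\gamma Z$ on $[0,T)$;*

*(iii) almost surely, equality holds in (ii) $dC^*$-almost everywhere.*

PROOF: Write $Y^*=Y(C^*)$, $p(t)=u'(t,Y^*(t))$ and $\phi=\nabla V(C^*)$. Since $pY^*\le u(\cdot,Y^*)$, identity (2) gives $\langle\phi,C^*\rangle\le V(C^*)<\infty$.

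Assume (i)–(iii) and let $C\in\mathcal A(w)$. Concavity, (2) and Lemma 2.2 below yield

$$V(C)-V(C^*)\le\langle\phi,C\rangle-\langle\phi,C^*\rangle\le M\Psi(C)-Mw\le0.$$

Conversely, let $C^*$ be optimal, $C\in\mathcal A(w)$ and $Y=Y(C)$. As $\varepsilon\downarrow0$, the quotients

$$\varepsilon^{-1}\{u(\cdot,Y^*+\varepsilon(Y-Y^*))-u(\cdot,Y^*)\}$$

increase to $p(Y-Y^*)$. They dominate the integrable function $-u(\cdot,Y^*)$, and their integrals are nonpositive. Monotone convergence gives $\langle\phi,C\rangle\le\langle\phi,C^*\rangle$.

Put $M=\langle\phi,C^*\rangle/w$. Testing with a small constant consumption rate shows that $M>0$. By homogeneity, $\langle\phi,C\rangle\le M\Psi(C)$ for all bounded plans. Lemma 2.3 below provides $Z\in\bar{\mathcal Z}$ with (ii). Then

$$Mw=\langle\phi,C^*\rangle\le M\langle\gamma Z,C^*\rangle\le Mw,$$

which gives (i) and (iii). □

**Lemma 2.2** *For $Z\in\bar{\mathcal Z}$ and every plan $C$, we have $\langle\gamma Z,C\rangle\le\Psi(C)$.*

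PROOF: Let $q_k(t)$ be the first multiple of $2^{-k}T$ strictly after $t$, and set $\zeta(T)=0$. Applying (5) on each dyadic interval gives

$$\mathbb E\int Z^n(q_k(t))\gamma(t)\,dC(t)\le\langle\gamma Z^n,C\rangle\le\Psi(C).$$

Now use Fatou's lemma, first in $n$ and then in $k$. □

**Lemma 2.3** *Let $\phi\ge0$ be optional and have the path property (3). If $\langle\phi,C\rangle\le\Psi(C)$ for all bounded plans, then $\phi\le\gamma Z$ for some $Z\in\bar{\mathcal Z}$.*

PROOF: Put $\xi=\phi/\gamma$ and enumerate $\mathbb D=\{q_1,q_2,\dots\}$. Testing with a gulp of size $1/\gamma(q_i)$ at $q_i$ gives $\mathbb E\xi(q_i)\le1$. In $\prod_{i\le n}L^1(\mathcal F_{q_i})$, consider the convex set of vectors dominated by $(Z(q_i))_{i\le n}$ for some $Z\in\operatorname{conv}\mathcal Z$.

If $(\xi(q_i))_{i\le n}$ were outside its closure, separation would give $c_i\in L^\infty(\mathcal F_{q_i})$ with

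$$\sum_i\mathbb E[c_i\xi(q_i)]>\sup_{Z\in\mathcal Z}\sum_i\mathbb E[c_iZ(q_i)].$$

Here $c_i\ge0$, because the set is stable under subtraction of nonnegative vectors. The plan with gulps $c_i/\gamma(q_i)$ at the dates $q_i$ would contradict the hypothesis.

So there are $Z^n\in\operatorname{conv}\mathcal Z$ with $\sum_{i\le n}\mathbb E(\xi(q_i)-Z^n(q_i))^+\le2^{-n}$. It follows that $\liminf_nZ^n(q)\ge\xi(q)$ a.s. for all $q\in\mathbb D$. Apply Komlós' theorem on $\Omega\times\mathbb D$, giving $q_i$ the weight $2^{-i}$. Cesàro means of a subsequence converge on $\mathbb D$ to some $\zeta\ge\xi$. By (3), the right limits of $\zeta$ dominate $\xi$ at all times. □

**Remark 2.4** *Let $X\ge0$ be an RCLL process such that $XZ$ is a supermartingale for all $Z\in\mathcal Z$. By Fatou's lemma the same holds for all $Z\in\bar{\mathcal Z}$. Thus the multiplier deflates every wealth process that the given family deflates.*

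# 3 The Structure of Optimal Plans under General Memory

In this section we add

**Assumption 2** *We have $u'(t,\infty)=0$ for all $t$. The weights are strictly positive on $\{s\le t\}$, and there is $\kappa\ge0$ such that $s\mapsto e^{\kappa s}\vartheta(t,s)$ is nondecreasing on $[0,t]$ for all $t$.*

For $\kappa=0$ this says that recent consumption weighs at least as much as earlier consumption. Positive weights which are Lipschitz in $s$, uniformly in $t$, satisfy the condition for large $\kappa$. Examples are sums of exponentials, the weights $(1+t-s)^{-\beta}$, and smooth positive hump-shaped weights.

Extend the weights by $\vartheta(t,s)=\vartheta(t,t)$ for $s>t$. Write $\theta_s=\vartheta(\cdot,s)$, and let $\underline\vartheta>0$ and $\bar\vartheta$ be the minimum and maximum of $\vartheta$.

The function $\bar u(x)=\max_tu(t,x)$ is continuous, nondecreasing and subadditive, and $\bar u(0)=0$. It is a modulus of continuity for every $u(t,\cdot)$. By Dini's theorem, $\bar u(x)/x\to0$ as $x\to\infty$.

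## 3.1 Some Heuristics

At time $t$, past consumption secures a satisfaction $h(v)$ at each date $v\ge t$. We call the curve $h$ the investor's *profile*. A gulp of size $c$ moves the profile to $h+c\theta_t$.

With exponential weights, all profiles generated by consumption lie on one line, and a single threshold suffices. With general weights, two investors can be equally satisfied today and yet differ in how long their satisfaction will last. We should therefore expect a separate threshold on each line $c\mapsto h+c\theta_t$.

To locate it, let the investor, for one instant, resell consumption as well as buy it. The highest point on the line that he would choose is the natural candidate.

## 3.2 The Minimal Level

**Definition 3.1** *A process $\psi$ is an* admissible price *if $\psi/\gamma$ is a strictly positive RCLL supermartingale on $[0,T)$ and $V(B)-\langle\psi,B\rangle$ is bounded above over all bounded plans $B$.*

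Fix such a price and set $\psi(T)=0$. By the minimum principle for supermartingales, almost every path of $\psi$ is bounded away from zero on compact subsets of $[0,T)$.

Let $\mathcal H=C([0,T];\mathbb R_+)$, with the supremum norm. A *start* $(S,h)$ consists of a stopping time $S$ and a bounded $\mathcal F_S$-measurable random element $h$ of $\mathcal H$. A plan *from $S$* is one that vanishes before $S$. For such a plan $B$ we put

$$h^B_t=h+\int_{[0,t]}\theta_s\,dB(s),\qquad Y^B(t)=h^B_t(t),$$

$$G_S(h,B)=\int_S^Tu(t,Y^B(t))\,dt-\int\psi\,dB.$$

On $[S,T)$, define $\phi^B$ like $\nabla V(B)$, with $Y^B$ in place of $Y(B)$. The first-order conditions for a plan $C$ from this start read

$$\phi^C\le\psi\ \text{ on }[S,T),\qquad \phi^C=\psi\quad dC\text{-a.e.}\tag{6}$$

**Convention** *In proofs involving a fixed admissible price we assume that $\psi$ itself is a supermartingale. This is only a change of units. With $\varrho=\sup|r|$, replace $\psi(s)$, $\vartheta(t,s)$, $dB(s)$ and $\kappa$ by $e^{-\varrho s}\psi(s)$, $e^{-\varrho s}\vartheta(t,s)$, $e^{\varrho s}dB(s)$ and $\kappa+\varrho$. Profiles, costs, condition (6) and the level defined below are unchanged.*

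**Lemma 3.2** *There is a nonnegative random field $J_t(h)$, with $J_T=0$, such that $J(h)$ is an RCLL supermartingale for each $h\in\mathcal H$ and*

$$J_S(h)=\operatorname*{ess\,sup}\{\mathbb E_SG_S(h,B)\mid B\text{ a bounded plan from }S\}\tag{7}$$

*for all stopping times $S$ and $\mathcal F_S$-measurable $h$. Outside one null set, the following hold for all $t<T$ and $h,h'\in\mathcal H$.*

*(a) $J_t$ is nondecreasing and concave, and $|J_t(h)-J_t(h')|\le T\bar u(\max_{[t,T]}|h-h'|)$.*

*(b) $J_t(h+c\theta_t)\le J_t(h)+c\psi(t)$ for $c\ge0$.*

*(c) If $\min h>0$, then $c\mapsto J_t(h+c\theta_t)$ is differentiable at $0$.*

*Moreover, for a start $(S,h)$, a bounded plan $B$ from $S$ and a stopping time $\tau\ge S$,*

$$\mathbb E\Big[\int_S^\tau u(t,Y^B(t))\,dt-\int_{[S,\tau)}\psi\,dB+J_\tau(h^B_{\tau-})\Big]=\sup_{B'}\mathbb EG_S(h,B'),\tag{8}$$

*where $B'$ ranges over the bounded plans that agree with $B$ before $\tau$.*

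PROOF: Denote the right side of (7) by $J(S,h)$. Plans can be pasted on sets in $\mathcal F_S$. Hence the family in (7) is directed upwards, and $J(S,h)=J(S',h')$ on $\{S=S',h=h'\}$. Splitting a plan at $\tau$ now gives (8) for $J(\cdot,\cdot)$.

Since $u\ge0$, we also get $0\le\mathbb E_SJ(S',h)\le J(S,h)$ for $S\le S'$. For fixed arguments, (a) follows from the properties of $u$, and (b) follows by adding a gulp at time $t$. Admissibility and (a) make $J(S,h)$ integrable for bounded $h$.

Let $h$ be deterministic and $S_n\downarrow S$. Then $\psi(S_n)\to\psi(S)$ in $L^1$. For a bounded plan $B$ from $S$, it follows that

$$\mathbb EG_{S_n}(h,B1_{[S_n,T)})\to\mathbb EG_S(h,B).$$

Therefore $\mathbb EJ(S_n,h)\to\mathbb EJ(S,h)$, and the supermartingale $J(t,h)$ has an RCLL modification $J_t(h)$. This satisfies (7) for finitely valued $S$. For general $S$, take finitely valued $S_n\downarrow S$. Fatou's lemma gives $J_S(h)\le J(S,h)$, while $\mathbb EJ_S(h)\ge\lim_n\mathbb EJ_{S_n}(h)=\mathbb EJ(S,h)$. So (7) holds.

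Choose these modifications for a countable dense set of profiles. The modulus in (a) extends the field to $\mathcal H$, uniformly in $t$, and extends (7) to random $h$. By continuity in $h$ and right-continuity in $t$, (a) and (b) hold identically.

For (c), let $h\ge2y>0$ and $0<x=c\bar\vartheta\le y$. Using the same plan for the three profiles $h$ and $h\pm c\theta_t$ gives

$$0\le2J_t(h)-J_t(h+c\theta_t)-J_t(h-c\theta_t)\le x\int_0^T\sup_{z\ge y}\{u'(s,z)-u'(s,z+2x)\}\,ds.$$

For rational $c$ and $y$, this again holds identically in $(t,h)$. On $[y,\infty)$ the function $u'(s,\cdot)$ is uniformly continuous and bounded by $\bar u(y)/y$. Hence the right side is $o(c)$, and the two one-sided derivatives agree. □

By (a), $J_t(h)$ depends only on the restriction of $h$ to $[t,T]$. It is thus defined for every continuous function which is nonnegative there. For $t<T$ put

$$g_t(h,c)=J_t(h)-J_t(h+c\theta_t)+c\psi(t),\qquad c\ge\underline c=-\min_{v\ge t}\frac{h(v)}{\vartheta(v,t)}.$$

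This is the loss from an imposed gulp of size $c$. As a function of $c$ it is continuous, convex and nondecreasing, and it vanishes at $0$. Also

$$g_t(h,c)\ge c\psi(t)-T\bar u(\bar\vartheta c)\qquad(c\ge0),\tag{9}$$

so it tends to infinity. Its minimizers therefore form a compact interval $[\underline c,c^*]$.

**Definition 3.3** *The* minimal level of satisfaction *for the price $\psi$ is*

$$\ell(t,h)=h(t)+c^*\vartheta(t,t).$$

Convexity gives the two equivalences

$$h(t)\ge\ell(t,h)\iff g_t(h,c)>0\text{ for all }c>0,\tag{10}$$

$$h(t)\le\ell(t,h)\iff g_t(h,\cdot)=0\text{ on }[\underline c,0].\tag{11}$$

Call a real random field $\lambda(t,h)$ a *level function* if it is measurable for the product of the optional and Borel $\sigma$-fields and $\lambda(t,h+c\theta_t)=\lambda(t,h)$ for $c\ge0$. The field $\ell$ is a level function. The invariance is immediate, and measurability holds because, for $x\ge0$, we have $c^*\ge\underline c+x$ exactly when $g_t(h,\underline c+x)=g_t(h,\underline c)$.

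**Definition 3.4** *A plan $C$ from $S$* tracks *a level function $\lambda$ from the start $(S,h)$ if, almost surely,*

$$Y^C(t)\ge\lambda(t,h^C_t)\ \text{ for all }t\in[S,T),\quad\text{with equality }dC\text{-a.e.}$$

By invariance, every tracking plan satisfies $Y^C(S)=h(S)\vee\lambda(S,h)$. Here and below, statements about a level at a stopping time refer to the event that this time is less than $T$.

**Theorem 3.5** *Let Assumptions 1 and 2 hold and let $\psi$ be an admissible price.*

*(i) From every start $(S,h)$, exactly one plan $C^{S,h}$ tracks $\ell$. It is also the only plan from $S$ that satisfies (6).*

*(ii) Its satisfaction $Y^{S,h}$ obeys the minimal level condition*

$$\mathbb E_S\int_S^Tu'(t,Y^{S,h}(t))\vartheta(t,S)\,dt\le\psi(S),\tag{12}$$

*with equality on $\{h(S)\le\ell(S,h),\ \min h>0\}$.*

*(iii) Let $\lambda$ be any level function which is tracked by exactly one plan from each start and has property (ii). Then its tracking plans are the $C^{S,h}$, and $h(S)\vee\lambda(S,h)=h(S)\vee\ell(S,h)$ for every start.*

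*(iv) If $\kappa=0$, then $C^{S,h}$ is pathwise the smallest plan from $S$ that keeps satisfaction above the process $t\mapsto\ell(t,h^{C^{S,h}}_t)$.*

Together with Section 2, this gives our main result.

**Theorem 3.6** *Let Assumptions 1 and 2 hold, and let $C^*\in\mathcal A(w)$ have finite utility. Then $C^*$ solves (1) if and only if there are $M>0$ and $Z\in\bar{\mathcal Z}$ such that*

*(i) $\langle\gamma Z,C^*\rangle=w$;*

*(ii) the price $\psi=M\gamma Z$ is admissible;*

*(iii) $C^*$ is the plan that tracks the minimal level for $\psi$ from the start $(0,\eta)$.*

For a given price, the same level serves all starting times and all inherited profiles. In an incomplete market the supporting $Z$ may depend on $w$ and $\eta$.

In a complete market $\bar{\mathcal Z}=\mathcal Z=\{Z\}$, and only $M$ has to be chosen. Whenever $M\gamma Z$ is admissible and its tracking plan has a price $w\in(0,\infty)$, that plan is optimal for wealth $w$. Indeed, its utility is finite by admissibility and monotone convergence.

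## 3.3 Tracking and Optimality

We prepare the proofs with four lemmata. The first two construct a solution of (6) and show that it tracks $\ell$.

**Lemma 3.7** *From every start $(S,h)$ there is a plan satisfying (6).*

PROOF:

1. Choose bounded plans $B^n$ from $S$ with $0\le\mathbb EG_S(h,B^n)\to\mathbb EJ_S(h)$. The times $\sigma_m=\inf\{t\ge S\mid\psi(t)<1/m\}$ increase to $T$. With $b=B^n(\sigma_m-)$, equation (8) and Lemma 3.2(a) give

   $$\mathbb Eb/m\le J_0(0)+2T\,\mathbb E\bar u(\|h\|+\bar\vartheta b).$$

   Since $\bar u$ is sublinear, $K_m=\sup_n\mathbb EB^n(\sigma_m-)<\infty$.

   Apply Komlós' theorem to the measure with density $\sum_m2^{-m}(1+K_m)^{-1}1_{[0,\sigma_m)}$ with respect to $\mathbb P\otimes dt$. Cesàro means of a maximizing sequence are maximizing, by concavity. So we may assume that $B^n\to C$ almost everywhere, where $C$, the right-continuous version of $\limsup_nB^n$, is a plan from $S$. By weak convergence of the measures, $\Theta B^n\to\Theta C$ and $\Theta(B^n\wedge k)\to\Theta(C\wedge k)$ almost everywhere.

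2. For almost every $c$ we have $\tau_c(B^n)\to\tau_c(C)$ a.s. Moreover, $\mathbb E\psi(\tau_c(B^n))\ge\mathbb E\psi(\tau_c(B^n)\vee\tau_c(C))$. Right-continuity, Fatou's lemma and (4) yield

   $$\langle\psi,C\wedge k\rangle\le\liminf_n\langle\psi,B^n\wedge k\rangle.$$

3. Let $B$ be a bounded plan from $S$ and $0<\varepsilon\le1$. The plans $B^n+\varepsilon B$ and $B^n-\varepsilon(B^n\wedge k)$ improve on $B^n$ by at most $o(1)$. The corresponding changes in felicity are uniformly bounded. With $Y=Y^C$, bounded convergence and Step 2 give

   $$\mathbb E\int_S^T\{u(t,Y+\varepsilon\Theta B)-u(t,Y)\}\,dt\le\varepsilon\langle\psi,B\rangle,$$

   $$\mathbb E\int_S^T\{u(t,Y)-u(t,Y-\varepsilon\Theta(C\wedge k))\}\,dt\ge\varepsilon\langle\psi,C\wedge k\rangle.$$

   Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. The first quotient increases, and the second decreases from a bounded function. Hence

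   $$\langle\phi^C,B\rangle\le\langle\psi,B\rangle,\qquad\langle\phi^C,C\wedge k\rangle\ge\langle\psi,C\wedge k\rangle.$$

   Taking $B=1_{[\tau,T)}$ and using the section theorem gives $\phi^C\le\psi$. The second inequality then forces equality $d(C\wedge k)$-a.e. for every $k$. □

For a plan $C$ satisfying (6), write $Y=Y^C$, $h_t=h^C_t$, $\phi=\phi^C$ and $p(t)=u'(t,Y(t))$. We have $\underline\vartheta\,\mathbb E\int_S^Tp\,dt\le\mathbb E\psi(S)<\infty$. So we may define, almost everywhere,

$$\Lambda(t,y)=u(t,Y(t))+p(t)(y-Y(t))-u(t,y)\ge0.$$

This convex function of $y$ vanishes only at $y=Y(t)$.

**Lemma 3.8** *A plan $C$ satisfying (6) tracks $\ell$ and has property (ii) of Theorem 3.5. For every bounded plan $B$ from $S$,*

$$\mathbb E\int_S^T\Lambda(t,Y^B(t))\,dt\le\mathbb EJ_S(h)-\mathbb EG_S(h,B).\tag{13}$$

PROOF: For a stopping time $\tau\ge S$ and an $\mathcal F_\tau$-measurable profile $f$, put

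$$\Gamma_\tau(f)=\mathbb E_\tau\int_\tau^T\{\Lambda(t,0)+p(t)f(t)\}\,dt.$$

Note that $u(t,y)+\Lambda(t,y)=\Lambda(t,0)+p(t)y$. For a bounded plan $B$ from $\tau$, the conditional form of (2) and $\phi\le\psi$ therefore give

$$\mathbb E_\tau G_\tau(f,B)+\mathbb E_\tau\int_\tau^T\Lambda(t,f(t)+\Theta B(t))\,dt\le\Gamma_\tau(f).\tag{14}$$

Now take $f=h_\tau$ and $B^k=((C-C(\tau))\wedge k)1_{[\tau,T)}$, with satisfaction $Y^k\uparrow Y$. Since $\phi=\psi$ holds $dB^k$-a.e.,

$$\mathbb E_\tau G_\tau(h_\tau,B^k)=\mathbb E_\tau\int_\tau^T\{u(t,Y^k)-pY^k+ph_\tau\}\,dt\ \uparrow\ \Gamma_\tau(h_\tau).$$

Here we used that $u(t,y)-p(t)y$ is nonnegative and increasing on $[0,Y(t)]$. Thus $J_\tau(h_\tau)=\Gamma_\tau(h_\tau)$, and this quantity is finite. The same argument with $C\wedge k$ gives $J_S(h)=\Gamma_S(h)$, so (13) follows from (14).

Next let $c\ge\underline c$ be $\mathcal F_\tau$-measurable and $f=h_\tau+c\theta_\tau$. Then $\Gamma_\tau(f)=J_\tau(h_\tau)+c\phi(\tau)$. Also $\Lambda(t,f+\Theta B)\ge\Lambda(t,Y\vee f)$ for every $B$. So (14) implies

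$$g_\tau(h_\tau,c)\ge c\,(\psi(\tau)-\phi(\tau))+\mathbb E_\tau\int_\tau^T\Lambda(t,Y(t)\vee f(t))\,dt.\tag{15}$$

If $c>0$, right-continuity of $C$ gives $f>Y$ on a right neighborhood of $\tau$. Hence $g_\tau(h_\tau,c)>0$, and $Y(\tau)\ge\ell(\tau,h_\tau)$ by (10). On $\{\phi(\tau)=\psi(\tau)\}$, the choice $c=\underline c$ and (11) give the reverse inequality. By the section theorem, $C$ tracks $\ell$.

Finally, (12) is the inequality $\phi(S)\le\psi(S)$. On $\{h(S)\le\ell(S,h),\ \min h>0\}$ we have $Y(S)=\ell(S,h_S)$. By (11) and Lemma 3.2(c), $g_S(h_S,c)=o(c)$ there. Dividing (15) by $c\downarrow0$ gives $\psi(S)\le\phi(S)$. □

The next lemma is the central step. It says that nothing is lost while the investor tracks $\ell$.

**Lemma 3.9** *Let $C$ track $\ell$ from $(S,h)$. For $m\ge1$ put*

$$\sigma=\sigma_m=\inf\{t\ge S\mid\psi(t)<1/m\text{ or }C(t)\ge m\}.$$

*Then $\mathbb EJ_S(h)$ is the supremum of $\mathbb EG_S(h,B)$ over the bounded plans that agree with $C$ before $\sigma$.*

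PROOF:

1. *Reduction.* Let $\bar C=C(\cdot\wedge\sigma)\wedge m$. Write $h_t=h_t^{\bar C}$ and $g_t(c)=g_t(h_t,c)$, and put

   $$\chi(t)=\sup_{c>0}\frac{J_t(h_t+c\theta_t)-J_t(h_t)}{c}\in[0,\psi(t)].$$

   Thus $\psi(t)-\chi(t)$ is the right derivative of $g_t$ at $0$. At $t=T$, both $g$ and $\chi$ are zero. As a supremum of right-continuous processes, $\chi$ satisfies $\chi(t)\le\liminf_{s\downarrow t}\chi(s)$.

   The plan $\bar C$ agrees with $C$ before $\sigma$, and its gulp at $\sigma$ is no larger than that of $C$. So $d\bar C$-a.e. we have $h_t(t)\le\ell(t,h_t)$ and $\min h_t\ge\underline\vartheta\,\bar C(t)>0$. By (10), (11) and Lemma 3.2(c),

   $$g_t(c)>0\ \text{ for }c>0,\ S\le t<\sigma;\qquad\chi=\psi\quad d\bar C\text{-a.e.}\tag{16}$$

   For stopping times $S\le\tau\le\sigma$, set

   $$N(\tau)=\mathbb E\Big[\int_S^\tau u(t,Y^{\bar C}(t))\,dt-\int_{[S,\tau]}\psi\,d\bar C+J_\tau(h_\tau)\Big].$$

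   By (11), $J_\tau(h_\tau)-\psi(\tau)\Delta\bar C(\tau)=J_\tau(h_{\tau-})$. Hence $N(S)=\mathbb EJ_S(h)$, and by (8), $N(\sigma)$ is the supremum in the statement. It remains to prove $N(S)\le N(\sigma)$.

2. *The loss over a short interval.* Let $K=e^\kappa$ and $0<\delta\le1/K$. By Assumption 2 and uniform continuity, there are $\varepsilon_\delta\in[0,1)$ with $\varepsilon_\delta\to0$ as $\delta\to0$ such that

   $$(1-\varepsilon_\delta)\theta_t\le\theta_s\le(1-\delta+K\delta)\theta_t\qquad(t-\delta\le s\le t).$$

   Take stopping times $S\le\tau\le\tau'\le\sigma$ with $\tau'-\tau\le\delta$. Apply (8) to the start $(\tau,h_\tau)$. It shows that $N(\tau)-N(\tau')$ is the supremum, over bounded plans $B$ from this start, of

   $$\mathbb E\Big[\int_\tau^{\tau'}\{u(t,Y^B)-u(t,Y^{\bar C})\}\,dt-\int_{[\tau,\tau')}\psi\,dB+\int_{(\tau,\tau']}\psi\,d\bar C+J_{\tau'}(h^B_{\tau'-})-J_{\tau'}(h_{\tau'})\Big].$$

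   Put $a=\bar C(\tau')-\bar C(\tau)$, $b=B(\tau'-)$ and $c=(b-a)^+$. The first integral is at most $\delta\bar u(\bar\vartheta b)$. By (5), and since $\psi\ge1/m$ on $[S,\sigma)$,

   $$\mathbb E\int_{[\tau,\tau')}\psi\,dB\ge\mathbb E[(1-\delta)\psi(\tau')b+\delta b/m].$$

   The bounds on $\theta$ give $h^B_{\tau'-}\le h_{\tau'}+x\theta_{\tau'}$, where

   $$x=(1-\delta+K\delta)b-(1-\varepsilon_\delta)a\ge b-a.$$

   So the difference of the two $J$-terms is at most $x\psi(\tau')-g_{\tau'}(x)$. Furthermore,

   $$-g_{\tau'}(x)\le(\psi(\tau')-\chi(\tau'))a-g_{\tau'}(c).$$

   If $b\ge a$, this follows from $x\ge c$ and monotonicity. If $b<a$, it follows from $c=0$, $x\ge-a$ and convexity.

   Add these estimates, and use $c\le b\le a+c$ and the subadditivity of $\bar u$. We obtain a bound in which $B$ no longer appears:

   $$\begin{aligned}N(\tau)-N(\tau')\le\mathbb E\Big[&\int_{(\tau,\tau']}\{\psi(t)-\chi(\tau')\}\,d\bar C(t)+(\varepsilon_\delta+K\delta)\psi(\tau')a\\&+\delta\bar u(\bar\vartheta a)+\delta e_\delta(\tau')1_{\{\tau<\tau'\}}\Big],\end{aligned}\tag{17}$$

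   where

   $$e_\delta(t)=\sup_{c\ge0}\{\bar u(\bar\vartheta c)+K\psi(t)c-c/m-g_t(c)/\delta\}.$$

3. *The error $e_\delta$.* By (9) and $1/\delta\ge K$, the expression in braces is at most $(1+KT)\bar u(\bar\vartheta c)-c/m$. Hence $0\le e_\delta\le E$ for a constant $E$ independent of $\delta$, and the supremum may be restricted to a fixed interval $[0,c_1]$.

   Let $S\le t<\sigma$ and $c_0>0$. By (16), $g_t(c)/\delta\to\infty$ uniformly on $[c_0,c_1]$. As $c_0$ is arbitrary, $e_\delta(t)\to0$. Bounded convergence gives

   $$I_\delta=\mathbb E\int_S^\sigma e_\delta(t)\,dt\to0.$$

4. *Summation.* Averaging over $z\in(0,\delta]$ shows that, for some such $z$,

   $$\delta\,\mathbb E\sum_{i\ge0}(e_\delta1_{[S,\sigma)})(S+z+i\delta)\le I_\delta.$$

   Put $\tau_0=S$ and $\tau_{i+1}=(S+z+i\delta)\wedge\sigma$. This grid reaches $\sigma$ in at most $T/\delta+2$ steps. Sum (17) over these steps, and let $\delta\to0$ along a sequence. We treat the four terms in reverse order.

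   The fourth terms add up to at most $I_\delta+\delta E$. Subadditivity gives $\bar u(\bar\vartheta a)\le(1+a/\delta)\bar u(\bar\vartheta\delta)$, so the third terms add up to at most $(T+2+m)\bar u(\bar\vartheta\delta)$. By (5), the second terms add up to at most $(\varepsilon_\delta+K\delta)\langle\psi,\bar C\rangle$. All three bounds tend to zero.

   The first terms add up to

   $$\mathbb E\int_{(S,\sigma]}\{\psi(t)-\chi(\lceil t\rceil)\}\,d\bar C(t),$$

   where $\lceil t\rceil\in[t,t+\delta]$ is the first grid time not before $t$. By (16), $\liminf\chi(\lceil t\rceil)\ge\chi(t)=\psi(t)$ holds $d\bar C$-a.e. Since $\langle\psi,\bar C\rangle<\infty$, Fatou's lemma shows that the upper limit of this sum is nonpositive. Hence $N(S)\le N(\sigma)$. □

The last lemma is pathwise and involves no prices.

**Lemma 3.10** *If $\kappa=0$ and two plans satisfy $\Theta C\le\Theta B$ $dC$-a.e., then $C\le B$. For any $\kappa$, the identity $\Theta C=\Theta B$ implies $C=B$.*

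PROOF: Let $\kappa=0$ and $D=C-B$. Fix $t_1<T$ and put $d=\sup_{t\le t_1}D(t)^+$. Integration by parts gives, for $dC$-a.e. $t\le t_1$,

$$\vartheta(t,t)D(t)\le\int_0^tD(s)\,d_s\vartheta(t,s)\le d\,(\vartheta(t,t)-\vartheta(t,0)).$$

So $D(t)\le(1-\underline\vartheta/\bar\vartheta)d$ at these times. If $t\le t_1$ is arbitrary and $C(t)>0$, there are such times $s_n\le t$ with $C(s_n)\to C(t)$. Then $D(t)\le\liminf_nD(s_n)$. If $C(t)=0$, then $D(t)\le0$. Thus $d\le(1-\underline\vartheta/\bar\vartheta)d$, and $d=0$.

For the second claim, apply the first in both directions, with the weights $e^{\kappa s}\vartheta(t,s)$ and the measures $e^{-\kappa s}dC(s)$ and $e^{-\kappa s}dB(s)$. □

**Proof of Theorem 3.5** By Lemmata 3.7 and 3.8, some plan $\hat C$ satisfies (6), and every such plan tracks $\ell$ and has property (ii).

Let $C$ be any tracking plan, and form $\Lambda$ from $\hat C$. Lemma 3.9 and (13) give

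$$\mathbb E\int_S^{\sigma_m}\Lambda(t,Y^C(t))\,dt=0\qquad(m\ge1).$$

Since $\sigma_m\uparrow T$, we get $Y^C=Y^{\hat C}$ almost everywhere, hence identically by right-continuity. Lemma 3.10 gives $C=\hat C$. This proves (i) and (ii). Part (iv) is the first claim of Lemma 3.10, applied in the original units.

For (iii), let $C$ track $\lambda$ from $(S,h)$. Let $\tau\ge S$ be a stopping time such that $h^C_\tau$ is bounded on $\{\tau<T\}$. Then $(C-C(\tau))1_{[\tau,T)}$ is the plan that tracks $\lambda$ from $(\tau,h^C_\tau1_{\{\tau<T\}})$. By hypothesis $\phi^C(\tau)\le\psi(\tau)$, with equality on

$$\{Y^C(\tau)=\lambda(\tau,h^C_\tau),\ C(\tau)>0\}.$$

The section theorem shows that $C$ satisfies (6). So $C=C^{S,h}$, and comparing the two expressions for $Y^C(S)$ finishes the proof. □

**Proof of Theorem 3.6** If the three conditions hold, then $C^*$ satisfies (6) by Theorem 3.5(i), and it is optimal by Theorem 2.1.

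Conversely, let $C^*$ be optimal and take $M$ and $Z$ from Theorem 2.1. The gradient $\phi=\nabla V(C^*)$ is the optional projection of a strictly positive process, so $\psi=M\gamma Z\ge\phi>0$ on $[0,T)$. For a bounded plan $B$, concavity gives

$$V(B)\le V(C^*)+\langle\phi,B\rangle\le V(C^*)+\langle\psi,B\rangle.$$

Thus $\psi$ is admissible. Since $C^*$ satisfies (6), Theorem 3.5(i) identifies it with the tracking plan. □

# 4 Case Studies

## 4.1 Product Weights

We first recover the structure found by Bank and Riedel (2001). The price may now be any admissible one, including a multiplier of an incomplete market.

**Corollary 4.1** *Let Assumptions 1 and 2 hold, let $\psi$ be admissible, and suppose that $\vartheta(t,s)=f(t)k(s)$ for $s\le t$, with $f,k>0$. Put $L(t)=\ell(t,0)$. Then, for every stopping time $S$ and every $y\ge0$,*

$$Y^{S,yf}(t)=f(t)\Big(y\vee\sup_{S\le v\le t}\frac{L(v)}{f(v)}\Big)\qquad(S\le t<T).$$

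*If also $u'(t,0)=\infty$ for all $t$, then*

$$\mathbb E_S\int_S^Tu'\Big(t,f(t)\sup_{S\le v\le t}\frac{L(v)}{f(v)}\Big)\vartheta(t,S)\,dt=\psi(S).\tag{18}$$

PROOF: Let $C=C^{S,yf}$. On $[t,T]$ the profile $h^C_t$ is a nonnegative multiple of $\theta_t$, so $\ell(t,h^C_t)=L(t)$. The nondecreasing process $A=Y^C/f=y+\int k\,dC$ dominates $L/f$, with equality $dA$-a.e. This gives the first formula.

Now let $y=0$ and $u'(\cdot,0)=\infty$. Since $\mathbb E\int_S^Tu'(t,Y^C)\,dt<\infty$, we have $C(t)>0$ for all $t>S$. By (6), every interval $[S,S+\varepsilon)$ therefore contains a time at which $\phi^C=\psi$. The process $\phi^C$ is right-continuous, being the optional projection of a right-continuous process with an integrable bound. Hence $\phi^C(S)=\psi(S)$. □

For exponential weights, (18) is the minimal level equation (17) of Bank and Riedel. In that case the equation alone suffices for optimality of the tracking plan. For general weights, Theorem 3.5(iii) also uses the inequality in (12) above the level, and we do not claim that it can be omitted.

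## 4.2 Memory Cannot Be Dispensed With

The next result shows that, among positive Lipschitz weights, the description by a single level process stops exactly at product weights.

**Proposition 4.2** *Let $\vartheta$ be continuous, strictly positive, Lipschitz in $s$ uniformly in $t$, and not of product form on $\{s\le t\}$. Then there are a felicity satisfying Assumptions 1 and 2, a deterministic admissible price, a date $S$ and a number $y>0$ such that $C^{S,0}$ and $C^{S,y\theta_0}$ both take a gulp at $S$ but reach different levels of satisfaction. In particular, no single process is tracked by both plans.*

PROOF: For some $S\in(0,T)$, the functions $f_0=\theta_0/\vartheta(S,0)$ and $f_1=\theta_S/\vartheta(S,S)$ differ on $[S,T]$. Otherwise $\vartheta(t,s)=\vartheta(t,0)\vartheta(s,s)/\vartheta(s,0)$ would be a product. Put $f_2=(f_0+f_1)/2$, and note that $f_1(S)=f_2(S)=1$.

Choose a continuous function $\pi>0$ for which the numbers

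$$A_i=\int_S^T\pi(t)f_i(t)^{-1/2}\vartheta(t,S)\,dt\qquad(i=1,2)$$

are different, and let $u(t,x)=2\pi(t)\sqrt x$. Take $\beta$ so large that $e^{-\beta s}\vartheta(t,s)$ is nonincreasing in $s$. Let $r=-\beta$ and $\psi(t)=A_2e^{\beta(t-S)}$. This price is bounded away from zero, hence admissible.

For any deterministic plan and profile, $e^{-\beta s}\phi^C(s)$ is nonincreasing. A single gulp at $S$ therefore satisfies (6) as soon as $\phi^C(S)=A_2$.

From the profile $f_0/2$, a multiple of $\theta_0$, this gulp leads to $f_2$ and thus to satisfaction $1$. From the profile $0$, it leads to $(A_1/A_2)^2f_1$ and thus to satisfaction $(A_1/A_2)^2\ne1$. By Theorem 3.5(i), these are the two tracking plans. □

## 4.3 Convex Price Functionals

Our framework also contains price functionals with a penalty term, such as those considered by Ferrari, Li, and Riedel (2020). For expected utility we obtain necessity of their type of first-order condition, with a probability measure as multiplier.

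Let $\mathcal Q$ be a convex set of probability measures $Q\ll\mathbb P$ whose densities form a weakly compact subset of $L^1$. Denote their density processes by $Z^Q$. Let $\alpha:\mathcal Q\to[0,\infty]$ be convex, lower semicontinuous in $L^1$, and not identically infinite. Consider the budget constraint

$$\sup_{Q\in\mathcal Q,\ \alpha(Q)<\infty}\Big\{\mathbb E^Q\int\gamma\,dC-\alpha(Q)\Big\}\le w.\tag{19}$$

**Corollary 4.3** *Under Assumption 1, a plan $C^*$ with finite utility which satisfies (19) is optimal under this constraint if and only if there are $M>0$ and $Q\in\mathcal Q$ with $\alpha(Q)<\infty$ such that*

$$\mathbb E^Q\int\gamma\,dC^*-\alpha(Q)=w$$

*and $\nabla V(C^*)\le M\gamma Z^Q$, with equality $dC^*$-a.e.*

PROOF: Constraint (19) defines $\mathcal A(w)$ for the family

$$\mathcal Z=\{\mu Z^Q\mid Q\in\mathcal Q,\ \mu>0,\ \mu(w+\alpha(Q))\le w\},$$

which is convex because $\alpha$ is. Sufficiency follows from Theorem 2.1 with $\mu=w/(w+\alpha(Q))$.

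For necessity, the multiplier $Z$ of Theorem 2.1 is a Fatou limit of processes $\mu_nZ^{Q_n}\in\mathcal Z$. Along a subsequence, $\mu_n\to\mu$ and the densities of $Q_n$ converge weakly to that of some $Q\in\mathcal Q$. By uniform integrability, weak and almost sure limits agree at each dyadic date, so $Z=\mu Z^Q$.

Condition (i) of Theorem 2.1 forces $\mu>0$, and lower semicontinuity gives $\mu(w+\alpha(Q))\le w$. Therefore

$$\mathbb E^Q\int\gamma\,dC^*=w/\mu\ge w+\alpha(Q).$$

The reverse inequality is part of (19). □
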